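# Polynomial-Time Sparse Linear Regression by Adaptive Noise Augmentation under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive noise augmentation (PANDA) procedure of Li and Liu repeatedly appends $n_e$ Gaussian noise rows to the data and refits the model. Its authors argue that, with $n_e<p$ and noise variances proportional to $\theta_j^{-2}$, it performs $l_0$ regularization and can escape local optima. We prove a global guarantee of this kind for linear regression with noisy outcomes, in the limit of large noise variance.

Suppose that the signal is $s$-sparse, the signal-to-noise ratio is polynomial in $p$, and $k=p-n_e$ is a large multiple of $s\log p$. Suppose also that the design has restricted isometry constant of order $300k$ at most $1/(600\sqrt s)$, which allows $p\gg n$. Then PANDA with suitably capped $l_0$ noise attains squared error $O(\sigma^2s\log^2p/n)$ with high probability after polynomially many iterations, from every initial value and for any fixed averaging window. If the non-zero coefficients exceed a multiple of $\sigma\log p/\sqrt n$, its thresholded output selects the best subset. The degree of the polynomial is very large.

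With a window of one and a mild condition on the start, the cap can be replaced by lowering the exponent 2 by order $1/\log p$. Lowering it by much more than $\log\log p/\log p$ makes that procedure fail from a flat start, for orthonormal designs and polylogarithmic $k$.

**keywords**: $l_0$ penalty, best subset selection, noise augmentation, global convergence, random projection, restricted isometry

## 1 Introduction

Reweighted ridge regression is a long-standing way to imitate the $l_0$ penalty with least-squares software. Examples are FOCUSS (Gorodnitsky and Rao, 1997), the local quadratic approximation (Fan and Li, 2001), the adaptive ridge (Frommlet and Nuel, 2016), and the broken adaptive ridge (Dai et al., 2018). For the convex $l_1$ weights with adaptive smoothing, Kümmerle et al. (2021) prove a convergence rate from every initial value. For non-convex weights, the recovery result of Daubechies et al. (2010) is local, and the oracle property in Dai et al. (2018) starts from a consistent ridge estimate. Some such restriction is necessary. Without enough smoothing, a coefficient that becomes small is penalized so heavily that it never returns.

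Li and Liu (2022) replace the ridge penalty by $n_e$ random rows whose variances depend on the current estimate. They make two claims for this procedure, PANDA. First, $n_e<p$ rows of $l_0$-type noise with a large variance are equivalent to a cardinality constraint. Second, the randomness can carry the iterates out of poor local optima. Yan et al. (2023) build a tensor regression method on the first claim. The arguments count the linear constraints imposed by the noise rows, and they do not show that the relevant variables are found. To our knowledge, no published result bounds the error of this iteration or the time it needs.

We prove that PANDA solves sparse linear regression globally under a restricted isometry condition of level $O(s^{-1/2})$. We work in the large-variance limit, with $p-n_e$ of order $s\log p$ and a polynomially bounded signal-to-noise ratio. The $l_0$ noise has a capped variance or, for an averaging window of one, is replaced by bridge noise with an exponent slightly below 2. In this setting PANDA 1) comes within a logarithmic factor of the minimax error in polynomially many iterations, 2) selects the best subset under a minimum signal condition, and 3) has the oracle limit distribution for strong coefficients if the design condition is slightly strengthened.

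*No good initial value is needed.* The capped procedure may even start with every relevant coefficient at zero. *The randomness is essential.* If the noise rows are replaced by their expected penalty, small coefficients are lost permanently. *The exponent must be close to that of $l_0$.* For orthonormal designs, a window of one, a flat start and polylogarithmic $p-n_e$, every fixed smaller exponent fails, including that of the lasso-type noise.

The lasso (Bickel et al., 2009) and iterative hard thresholding (Blumensath and Davies, 2009) need weaker design conditions and far fewer iterations than our bound. Our contribution is a global guarantee for $l_0$ reweighting, obtained from the noise itself. Conditions of level $s^{-1/2}$ also appear for orthogonal matching pursuit (Davenport and Wakin, 2010) and for implicit regularization (Vaškevičius et al., 2019). HaoChen et al. (2021) show that parameter-dependent noise promotes sparsity in stochastic gradient descent. A single PANDA fit is a compressed least-squares estimate (Thanei et al., 2017). To study it we use a theorem of Krahmer and Ward (2011) and the range-finder argument of Halko et al. (2011). The main new step is to show that a lost coefficient returns in polynomial time.

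Sec 2 describes the procedure. Sec 3 states the theorems, Sec 4 gives two examples, and Sec 5 lists what remains open. All proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Noise Augmentation with Fewer Noise Rows than Predictors

Let $X\in\mathbb R^{n\times p}$ have columns $x_j$, and let $y\in\mathbb R^n$ satisfy $X^Ty\ne0$. There is no intercept. We write $\|\cdot\|$ for the Euclidean and spectral norms. Fix $1\le n_e<p$ and put $k=p-n_e$.

Given a current estimate $\bar\theta$, define scales $D=\mathrm{diag}(d_1,\ldots,d_p)$ by one of two rules:
$$
\text{capped }l_0:\ d_j=\max(|\bar\theta_j|,\tau);\qquad\quad \text{bridge}:\ d_j=|\bar\theta_j|^{\gamma/2},\quad 0\le\gamma<2. \tag{1}
$$
The bridge rule is that of Li and Liu. The first rule is their $l_0$ rule with the noise variance capped at $\lambda/\tau^2$, where $\tau>0$. PANDA appends $n_e$ independent rows drawn from $\mathcal N(0,\lambda D^{-2})$, each with outcome zero, and computes the least-squares fit. With $G$ a standard Gaussian $n_e\times p$ matrix, the fit minimizes
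$$
\|y-X\theta\|^2+\lambda\|GD^{-1}\theta\|^2. \tag{2}
$$

The $l_0$ claim of Li and Liu concerns large $\lambda$, and we take $\lambda=\infty$. The fit is then restricted to $D\ker G$. This subspace has the law of $V=\mathrm{range}(DZ)$, where $Z$ is a standard Gaussian $p\times k$ matrix with rows $g_j^T$. One iteration is therefore
$$
z=\arg\min_{z'\in\mathbb R^k}\|y-XDZz'\|^2,\qquad \hat\theta=DZz. \tag{3}
$$
In words, PANDA regresses $y$ on $k$ random combinations of the predictors, weighted by their current coefficients. Coordinatewise,
$$
\hat\theta_j=\|z\|\,d_j\,v_j,\qquad v_j=g_j^Tz/\|z\|. \tag{4}
$$
Apart from a common factor, each scale is multiplied by a random *multiplier* $v_j$.

### 2.2 Algorithmic Steps

**Algorithm 1** (PANDA for linear regression; Li and Liu, 2022)

1. **Input**: an initial value $\bar\theta^{(0)}$, a rule from Eqn (1), a window $m$, a burn-in $T$, a number $r_0$ of banked estimates, and a threshold $\tau_0$.
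2. For $t=1,\ldots,T+m+r_0$, compute $D$ from $\bar\theta^{(t-1)}$ and obtain $\hat\theta^{(t)}$ from Eqn (3) with a fresh $Z$. Let $\bar\theta^{(t)}$ be the mean of the last $m$ fits if $t>m$, and $\hat\theta^{(t)}$ otherwise.
3. Bank the last $r_0$ values of $\bar\theta^{(t)}$.
4. **Output**: $\tilde\theta_j=0$ if all banked values of coordinate $j$ are below $\tau_0$ in absolute value, and their mean otherwise.

**Proposition 1 (large noise variance).** Suppose that every $k$ columns of $X$ are linearly independent. Use the capped rule, or the bridge rule with $m=1$ and a start without zero entries. If the same matrices $G$ are used for all $\lambda$, then each iterate based on Eqn (2) converges almost surely, as $\lambda\to\infty$, to the iterate with $\lambda=\infty$.

Our results therefore hold for all sufficiently large finite $\lambda$, depending on the data, with an arbitrarily small loss in the bounds and probabilities.

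### 2.3 Finite Noise vs. the Expected Penalty

The expectation of the second term of Eqn (2) is $\mu\sum_j\theta_j^2/d_j^2$, where $\mu=\lambda n_e$. Iterating with this penalty gives the deterministic methods of Sec 1.

**Proposition 2 (the expected penalty loses small coefficients).** For any $\mu>0$, the minimizer of $\|y-X\theta\|^2+\mu\sum_j\theta_j^2/d_j^2$ satisfies $|\theta_j|\le d_j^2\|x_j\|\|y\|/\mu$.

Under the bridge rule with $\gamma>1$, a sufficiently small initial coefficient thus tends to zero, however relevant its predictor. Under the capped rule with $\tau\|x_j\|\|y\|\le\mu$, a coefficient that starts in $[-\tau,\tau]$ stays there. This weakness is well known (Fan and Li, 2001).

## 3 Theoretical Properties and Statistical Inferences

### 3.1 Global Recovery in Polynomial Time

The design has the *restricted isometry property* (RIP) of order $h$ and level $\delta$ if $\big|\|Xu\|^2-\|u\|^2\big|\le\delta\|u\|^2$ for every $u$ with at most $h$ non-zero entries. The columns then have norm close to 1. For columns of norm $\sqrt n$, as in the abstract, replace $\sigma$ by $\sigma/\sqrt n$ below.

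Let $\theta^*$ be any vector whose support $S$ has at most $s$ elements, where $s\ge1$. Put $\xi=X^T(y-X\theta^*)$, and take any $\eta>0$ and $N$ with
$$
\eta\ge\|\xi\|_\infty,\qquad N\ge\max\{p,\ \|\theta^*\|_\infty/\eta\}.
$$
Write $b_*=\sqrt{k/s}\,\eta$. In the theorem the data are fixed, and probabilities refer to the augmented noise.

**Theorem 1 (global recovery by PANDA).** For each window $m$ there are constants $A,A',c>0$, depending only on $m$, with the following property. Assume that
$$
As\log N\le k\le p/300,
$$
and that $X$ has the RIP of order $300k$ and level $\delta\le1/(600\sqrt s)$. Run the iteration of Algorithm 1, with $\lambda=\infty$, in either of two ways.

(a) Use the capped $l_0$ rule with $\eta N^{-8}\le\tau\le\eta N^{-4}$, from any initial value.

(b) Take $m=1$ and use the bridge rule with $\gamma=2-2/\log N$, from any initial value with non-zero entries whose absolute ratios are at most $\exp(e^N)$.

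Let $T=\lceil N^{A'}\rceil$ and $r\ge1$. With probability at least $1-N^{-1}-re^{-ck/s}$, the following hold for all $T<t\le T+r$.

1) The estimation error satisfies
$$
\|\hat\theta^{(t)}-\theta^*\|\le9\sqrt k\,\eta. \tag{5}
$$

2) If $|\theta_j^*|\ge b_*$ for all $j\in S$, then $\|\hat\theta^{(t)}-\theta^*\|_\infty\le3b_*/8$, and
$$
|\hat\theta_j^{(t)}-\theta_j^*-\xi_j|\le\frac{b_*^2}{8|\theta_j^*|}+72\,\delta\sqrt k\,\eta\qquad(j\in S). \tag{6}
$$

The proof occupies Secs S.2 to S.5. The degree $A'$ does not depend on $s$, whereas exhaustive search examines $\binom ps$ subsets. The iteration itself never thresholds, and almost surely no fit has a zero entry.

The proof compares two time scales. A relevant coefficient that has been found is lost with probability at most $e^{-ck/s}$ per iteration. A lost coefficient can be revived by $O(\log N)$ consecutive large multipliers. Such a run has probability $N^{-O(1)}$, with an exponent that does not depend on $k$ or $s$. When $k/s$ is a large multiple of $\log N$, revival is much faster than loss, and the relevant coefficients accumulate.

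### 3.2 Variable Selection and Inference

**Corollary 1 (best subset and oracle distribution).** Let $y=X\theta^*+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$, and put $\eta=3\sigma\sqrt{\log p}$. Let $N\ge\max\{p,\|\theta^*\|_\infty/\eta\}$ be a fixed power of $p$, and let $k=\lceil As\log N\rceil$. Assume the remaining conditions of Theorem 1, fix $m$ and $r_0$, take $\tau_0=b_*/2$, and let $p\to\infty$.

1) With probability tending to 1, every banked estimate has squared error $O(\sigma^2s\log^2p)$.

2) Suppose that $\min_{j\in S}|\theta_j^*|\ge b_*$, which is of order $\sigma\log p$. With probability tending to 1, $\tilde\theta$ has support $S$, and $S$ uniquely minimizes the residual sum of squares among subsets of its size.

3) If, in addition, $\delta\sqrt s\log p\to0$ and $|\theta_j^*|/(\sigma\log^2p)\to\infty$, then $(\tilde\theta_j-\theta_j^*)/\sigma\to\mathcal N(0,1)$ in distribution.

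Sec S.6 gives the proof. For $s\le\sqrt p$, the first bound is within one factor $\log p$ of the minimax rate $\sigma^2s\log(p/s)$ (Raskutti et al., 2011). The selected model has size $|S|$ rather than $p-n_e$. The number of noise rows thus sets a budget, and the exact model size need not be known.

### 3.3 Necessity of an Exponent Close to 2

**Theorem 2 (failure away from $l_0$).** Let $X^TX=I$, $0\le\gamma<2$ and $2\le k\le(2-\gamma)p/20$. Use the bridge rule with $\lambda=\infty$ and $m=1$, from $\bar\theta^{(0)}=(1,\ldots,1)^T$. There is an absolute constant $C$ such that, for each $t\ge1$, with probability at least $0.9$, every $s$-sparse $\theta^*$ satisfies
$$
\|\hat\theta^{(t)}-\theta^*\|^2\ge\Big\{1-\frac{2s}p\,(k\log p)^{C/(2-\gamma)}\Big\}\|\theta^*\|^2 .
$$

The proof is in Sec S.7. Suppose that $s$ and $k$ are polylogarithmic in $p$. If $2-\gamma\gg\log\log p/\log p$, the fit is asymptotically no better than the zero vector, however long the algorithm runs. Theorem 1(b) succeeds with $2-\gamma$ of order $1/\log p$ when $N$ is a power of $p$. In this setting the largest usable value of $2-\gamma$ is therefore determined up to a factor $\log\log p$.

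## 4 Examples

### 4.1 Linear Regression with Gaussian Predictors

Let $\sqrt nX$ have independent standard Gaussian entries. The RIP of order $h$ and level $\delta$ holds with high probability when $n\ge C\delta^{-2}h\log p$ (Baraniuk et al., 2008). Parts 1 and 2 of Corollary 1 thus apply when $n\ge Cs^2\log^2p$. In particular, $p$ may exceed every fixed power of $n$.

### 4.2 Binary Outcomes

Theorem 1 assumes no model for $y$. Take the same predictors, with $n\le p$, and let $\sqrt n\,y$ follow a logistic model with an $s$-sparse coefficient vector $\beta^*$. By Stein's identity, the population least-squares coefficient is $\theta^*=c_*\beta^*$ for some $c_*>0$ (Brillinger, 1982), and $\|\theta^*\|\le1$. Bernstein's inequality gives $\|\xi\|_\infty\le C\sqrt{\log p/n}$ with high probability. Least-squares PANDA, tuned as in Theorem 1, therefore selects the support of $\beta^*$ when $n\ge Cs^2\log^2p$ and $c_*\min_{j\in S}|\beta_j^*|\ge C\log p/\sqrt n$.

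## 5 Discussion

Noise augmentation is usually justified by showing that the augmented loss approaches its expectation. With fewer noise rows than predictors, the fluctuations around that expectation are useful in their own right. Under the conditions of Theorem 1, they revive relevant coefficients that the expected penalty would lose, and they rarely disturb those already found.

Several questions remain open. We do not cover the exponent $\gamma=2$ without a cap, or likelihood fits of non-Gaussian models. We give no explicit value of $\lambda$ that suffices. The constants $A$ and $A'$ are far too large to guide practice, and they grow with $m$. We also do not know whether a constant RIP level is enough.

---

# Supplementary Materials

We write $e_j$ for the standard basis vectors, $\mathbb R^S$ for the vectors supported on $S$, and $d_{(1)}\ge\cdots\ge d_{(p)}$ for the ordered scales. Constants $C,c,C_0,C_1$ depend at most on $m$. The constant $A$ is chosen last, so $k/s$ and $N$ may be assumed large in the proof of Theorem 1. After permuting columns and changing their signs, we assume $\theta_1^*\ge\cdots\ge\theta_p^*\ge0$.

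We use the following published results.

**(F1)** A $\Lambda_0$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2\Lambda_0^2)$. The singular values of a standard Gaussian $h\times h'$ matrix, $h\ge h'$, lie within $\sqrt{h'}+t$ of $\sqrt h$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). For a fixed matrix $Q$ and a standard Gaussian $Z$ with $k$ columns, $\mathrm E\|QZ\|\le\|Q\|_F+\sqrt k\|Q\|$ (Halko et al., 2011, Proposition 10.1).

**(F2)** Let $\mathcal U\subset\mathbb R^p$ be finite, and let $\Sigma$ be diagonal with independent random signs. Suppose that $X$ has the RIP of level $\delta<1/4$ and order at least $40\log(4|\mathcal U|/\omega)$. Then, with probability at least $1-\omega$, $\big|\|X\Sigma u\|^2-\|u\|^2\big|\le4\delta\|u\|^2$ for all $u\in\mathcal U$ (Krahmer and Ward, 2011, Theorem 3.1).

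**(F3)** A non-zero polynomial $f$ of degree at most 2 in a standard Gaussian vector satisfies $\Pr\{|f|\le t(\mathrm Ef^2)^{1/2}\}\le C\sqrt t$ (Carbery and Wright, 2001).

## S.1 Proofs of Propositions 1 and 2

The minimizer of Eqn (2) is the first component of the solution $(\theta,\psi)$ of
$$
X^TX\theta+D^{-1}G^T\psi=X^Ty,\qquad GD^{-1}\theta=\psi/\lambda .
$$
At $1/\lambda=0$ this system is almost surely nonsingular, because $G$ has full row rank and $X$ is injective on $D\ker G$. Its solution is therefore continuous in $(D,1/\lambda)$ there. The limiting scales stay positive; for the bridge rule this follows from Lemma S.3 below. Induction on $t$ proves Proposition 1.

For Proposition 2, stationarity gives $\mu\theta_j=d_j^2x_j^T(y-X\theta)$. Comparison with $\theta=0$ gives $\|y-X\theta\|\le\|y\|$. ∎

## S.2 Retention of the Coefficients Already Found

Let $P$ be the orthogonal projection onto $V$. Put
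$$
\Pi=I-P,\qquad \Gamma=X^TX-I,\qquad \vartheta=\theta^*+\xi,\qquad \Delta=\hat\theta-\theta^* .
$$
The normal equations say that $PX^T(y-X\hat\theta)=0$. Hence
$$
X^T(y-X\hat\theta)=\vartheta-\hat\theta-\Gamma\Delta,\qquad \hat\theta=P\vartheta-P\Gamma\Delta. \tag{S1}
$$
We may write $Z=\Sigma Z^0$, with a diagonal sign matrix $\Sigma$ independent of the Gaussian matrix $Z^0$. Since $\Sigma$ commutes with $D$, we have $V=\Sigma V^0$ and $\Pi=\Sigma\Pi^0\Sigma$, where $V^0$ and $\Pi^0$ are computed from $Z^0$.

**Lemma S.1 (one random subspace).** For every positive diagonal $D$, the following hold except with probability $Ce^{-ck}$:

(i) $|u^T\Gamma u'|\le8\delta\|u\|\|u'\|$ for all $u,u'\in V+\mathbb R^S$;

(ii) $\|P\xi\|\le6\sqrt k\,\eta$;

(iii) $\|\Pi D\|^2\le Ck^{-1}\sum_{i>k/4}d_{(i)}^2$;

(iv) $\|Z\|\le3\sqrt p$.

*Proof.* For (i) and (ii), condition on $Z^0$. We have $V+\mathbb R^S=\Sigma(V^0+\mathbb R^S)$. The unit sphere of $V^0+\mathbb R^S$ has a $1/4$-net of size at most $9^{2k}$, and $40\log(4\cdot9^{2k}e^k)\le300k$. Apply (F2) with $\omega=e^{-k}$. The norm of a symmetric form is at most twice its largest absolute value on such a net, which proves (i).

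For (ii), take a $1/2$-net of the unit sphere of $V^0$, of size at most $5^k$. By Hoeffding's inequality, each of its points $u$ has $|u^T\Sigma\xi|\le3\sqrt k\eta$, except with probability $2e^{-9k/2}$. The norm $\|P\xi\|$ is at most twice the maximum over the net.

For (iii), let $h=\lfloor k/4\rfloor$ and $\bar d^2=k^{-1}\sum_{i>h}d_{(i)}^2$. Let $J$ index the $2h$ largest scales. Then $\|D_{J^c}\|_F\le\sqrt k\bar d$ and $\|D_{J^c}\|\le3\bar d$. By (F1), except with probability $Ce^{-ck}$, the pseudoinverse of the row block $Z_J$ has $\|Z_J^+\|\le5/\sqrt k$, and $\|D_{J^c}Z_{J^c}\|\le7\sqrt k\bar d$. The columns of $DZZ_J^+$ lie in $V$, and its rows indexed by $J$ form $D_J$. Therefore
$$
\|\Pi D\|\le\|D_{J^c}Z_{J^c}Z_J^+\|+\|D_{J^c}\|\le38\bar d .
$$
Part (iv) follows from (F1). ∎

Let $s_0$ be the number of coordinates with $\theta_j^*\ge b_*$. For $0\le l\le s_0$, put $b_l=\max(\theta_{l+1}^*,b_*)$. Take $b\in[b_l,\theta_l^*]$ if $l\ge1$, and $b=b_0$ if $l=0$. At a time $t>m$, the iteration is *in state $(l,b)$* if:

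- each of the last $m$ fits has $\|\hat\theta-\theta^*\|\le9\sqrt s\,b$ and $\hat\theta_j\ge0$ for $j\le l$;
- the latest fit has $\hat\theta_j\ge\theta_j^*/2$ for $j\le l$.

**Lemma S.2 (retention).** In state $(l,b)$, put $b'=\max(b/2,b_l)$. With conditional probability at least $1-e^{-ck/s}$, the next step satisfies (i) to (iv) and
$$
\|\Delta\|\le9\sqrt s\,b',\qquad |\hat\theta_j-\vartheta_j|\le\frac{b^2}{8\theta_j^*}+72\,\delta\sqrt s\,b\quad(j\le l). \tag{S2}
$$
On the same event, if $\theta_{l+1}^*=0$ and $b=b_*$, then $|\hat\theta_j|\le3b_*/8$ for $j>l$.

*Proof.* The state implies $\bar\theta_j\ge\theta_j^*/(2m)$ for $j\le l$, and $\sum_{i>l}\bar\theta_i^2\le100sb^2$. We claim that, up to a common factor that does not affect $V$,
$$
d_j\ge\theta_j^*/(6m)\quad(j\le l),\qquad \sum_{i>l}d_i^2\le300sb^2 .
$$
In case (a) this follows from $p\tau^2\le b^2$. In case (b), put $\epsilon=1/\log N$ and normalize $d_i=b^\epsilon|\bar\theta_i|^{1-\epsilon}$. The first inequality follows from $(\theta_j^*/b)^\epsilon\le N^\epsilon=e$. The second follows from Hölder's inequality and $p^\epsilon\le e$.

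By (iii), $\nu:=6m\|\Pi D\|\le C_0\sqrt{s/k}\,b$ for some $C_0\ge1$. For large $A$ we have $\nu\le b/6$ and $\eta\le b_*/8$. Split $\theta^*$ into its first $l$ coordinates and the rest. Then
$$
\|P\vartheta-\theta^*\|\le\|\Pi\theta^*\|+\|P\xi\|\le\sqrt s\,(\nu+b_l+6b_*)\le8\sqrt s\,b' .
$$
By (i), $\|P\Gamma\Delta\|\le8\delta\|\Delta\|$. Eqn (S1) now gives $\|\Delta\|\le9\sqrt sb'$, and hence $\|P\Gamma\Delta\|\le72\delta\sqrt sb\le b/8$.

Next write $(P\vartheta)_j=\vartheta_j-\Pi_{jj}\vartheta_j-R_j$, where $R_j=\sum_{i\ne j}\Pi_{ji}\vartheta_i$. Given $Z^0$, this is, up to sign, a sum with independent random signs. Since $\|D\Pi e_j\|\le\|\Pi D\|\|\Pi e_j\|$, its coefficient vector has norm at most $(\nu+\theta_{l+1}^*+\eta)\|\Pi e_j\|$. By Hoeffding's inequality, except with probability $2pe^{-ck/s}$,
$$
|R_j|\le\frac{\sqrt{k/s}}{32C_0}\,(\nu+\theta_{l+1}^*+\eta)\,\|\Pi e_j\|\qquad\text{for all }j.
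$$

For $j\le l$ we have $\|\Pi e_j\|\le\nu/\theta_j^*$, and the bracket is at most $2b$. Thus $|R_j|\le b^2/(16\theta_j^*)$. Also $\Pi_{jj}|\vartheta_j|\le2\nu^2/\theta_j^*\le b^2/(16\theta_j^*)$. This proves Eqn (S2).

If $\theta_{l+1}^*=0$ and $b=b_*$, then $\nu\le C_0\eta$ and $|R_j|\le b_*/16$. For $j>l$ it follows that $|\hat\theta_j|\le\eta+b_*/16+b_*/8\le3b_*/8$. For large $A$, the factors in front of the exponentials are absorbed by reducing $c$. ∎

Call a step *good* if it has the properties in Lemma S.2. A good step has $|\Delta_j|\le3b/8\le3\theta_j^*/8$ for $j\le l$, so it preserves the state. Moreover, $m$ good steps lead from $(l,b)$ to $(l,b')$.

For $l=0$, the bound $\|\Delta\|\le9\sqrt sb_0$ uses only (i) and (ii), so it holds for every $D$. We call each of the first $m+1$ steps good if it satisfies this bound.

## S.3 The Multiplier of One Coordinate

Fix $j$ and write $g=g_j$ and $x=d_jx_j$. Then $XDZ=W+xg^T$, where $W$ is independent of $g$ and almost surely has rank $k$. Define
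$$
M=(W^TW)^{-1},\quad z_0=MW^Ty,\quad a=MW^Tx,\quad q=g^TMg,\quad H=\|x\|^2\,\mathrm{tr}M,
$$
$$
u=g^Tz=\hat\theta_j/d_j,\qquad w=x^T(y-X\hat\theta).
$$
Note that $\|a\|^2\le\|x\|^2\|M\|\le H$. The normal equations read $W^T(y-Wz-xu)+gw=0$. Solving for $z$, and then multiplying by $g^T$, gives
$$
z=z_0-au+Mg\,w,\qquad (1+a^Tg)\,u=g^Tz_0+qw. \tag{S3}
$$

The next lemma needs only that $X^Ty\ne0$ and that $X$ without column $j$ has rank at least $k$.

**Lemma S.3 (small multipliers are rare).** Given $W$, we have $\Pr\{(1+H)|v_j|\le t\}\le Ct^{1/3}$. Hence $v_j\ne0$ almost surely, and $\mathrm E\{\log^+(1/|v_j|)\mid W\}\le C+\log(1+H)$.

*Proof.* Put $\alpha=x^T(x-Wa)\in[0,\|x\|^2]$ and $\beta=x^T(y-Wz_0)$. Substituting Eqn (S3) into the definition of $w$ gives $(1+a^Tg)w=\beta-\alpha u$. With $F=(1+a^Tg)^2+\alpha q$, it follows that
$$
f:=Fu=(1+a^Tg)\,g^Tz_0+\beta q,\qquad Fw=\beta(1+a^Tg)-\alpha\,g^Tz_0 .
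$$
Let $\phi=(\mathrm Ef^2)^{1/2}$. The odd part of $f$ is $g^Tz_0$, so $\|z_0\|\le\phi$. Since $\mathrm Ef=a^Tz_0+\beta\,\mathrm{tr}M$, we also have $|\beta|\,\mathrm{tr}M\le(1+\sqrt H)\phi$. In particular $\phi=0$ would force $z=0$, which has probability zero.

Now $Fz=Fz_0-af+Mg\,(Fw)$ and $\mathrm E\|Mg\|^2\le(\mathrm{tr}M)^2$. Therefore
$$
\mathrm E\|Fz\|\le(1+2H)\phi+\sqrt H\phi+\mathrm{tr}M\big(|\beta|\sqrt{1+H}+\alpha\|z_0\|\big)\le5(1+H)\phi .
$$
By (F3) and Markov's inequality, except with probability $Ct^{1/3}$, we have $|f|>5t^{2/3}\phi$ and $\|Fz\|\le5(1+H)\phi\,t^{-1/3}$. Since $|v_j|=|f|/\|Fz\|$, the claim follows. ∎

We also need a deterministic bound. Suppose that (iv) holds and that fewer than $k$ indices $i\ne j$ have $d_i>\zeta d_j$. Choose a unit vector $\psi$ orthogonal to the rows $g_i$ of those indices. Since $\|X\|\le\sqrt{2p}$, we get $\|W\psi\|\le5N\zeta d_j$. Thus
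$$
d_j^2\|M\|\ge(5N\zeta)^{-2}. \tag{S4}
$$

For a constant $K\ge15$, call a step *favorable* to $j$ if
$$
g^Tz_0\ge K\|z_0\|\qquad\text{and}\qquad q\ge K^2\|M\| .
$$
Given the past and $W$, this has probability at least $\pi_K=\Pr\{\mathcal N(0,1)\ge K\}^2$. Indeed, let $\psi$ be a leading unit eigenvector of $M$ with $\psi^Tz_0\ge0$. The second condition holds when $g^T\psi\ge K$. The Gaussian variables $g^T\psi$ and $g^Tz_0$ have non-negative covariance, so Slepian's inequality applies.

**Lemma S.4 (growth of a missing coefficient).** In state $(l,b_l)$ with $l<s_0$, put $j=l+1$. Suppose that the next step is good, $\hat\theta_j<\theta_j^*/2$, and $g^Tz_0\ge0$.

1) We have $d_j^2q<9/4$ and $\hat\theta_j>0$.

2) If the step is favorable, then $v_j\ge K/4$.

3) If the step is favorable and fewer than $k$ indices $i\ne j$ have $d_i>\zeta d_j$, then $\hat\theta_j\ge\theta_j^*/(N\zeta)^2$. In particular, $\zeta>1/N$.

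*Proof.* Here $b_l=\theta_j^*$, so $|\xi_j|$ and $|e_j^T\Gamma\Delta|$ are both at most $\theta_j^*/8$. By Eqn (S1),
$$
w\ge d_j\big(\tfrac34\theta_j^*-\hat\theta_j\big)\ge\max\{d_j\theta_j^*/4,\ d_j^2|u|/2\}.
$$
Put $\chi=d_j\sqrt q$. The vector $\varphi=DZMg-d_jq\,e_j$ lies in $V+\mathbb R^S$. It has $\varphi_j=0$ and $X\varphi=WMg$, so $\|X\varphi\|^2=q$. By (i),
$$
|a^Tg|=d_j|e_j^T\Gamma\varphi|\le9\delta\chi\le\chi/50 .
$$
The right side of the second identity in Eqn (S3) is positive and at least $\chi^2|u|/2$. Hence $u\ne0$ and $\chi^2/2\le1+\chi/50$, which gives $\chi<3/2$. Consequently $0<1+a^Tg<2$, so that $u>0$ and
$$
g^Tz_0+qw\le2u,\qquad \hat\theta_j\ge d_jqw/2\ge d_j^2q\,\theta_j^*/8 . \tag{S5}
$$
This proves part 1.

On a favorable step, $\|Mg\|\le(q\|M\|)^{1/2}\le q/K$ and $\|a\|\le\|x_j\|\chi/K\le2/K$. Eqns (S3) and (S5) give $\|z\|\le(g^Tz_0+2u+qw)/K\le4u/K$, which is part 2. Part 3 follows from Eqns (S4) and (S5), because $q\ge K^2\|M\|$ and $K^2\ge200$. ∎

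The next lemma shows that few other coordinates can keep pace, although the multipliers depend on the data.

**Lemma S.5 (few coordinates grow quickly).** Let $\omega_t\in[0,1]$ be finitely many fixed weights with $\sum_t\omega_t\le\Omega$, where $\Omega\ge\log p$. Except with probability $e^{-k\Omega}$, fewer than $k$ indices $i$ have $\sum_t\omega_t|v_i^{(t)}|>4\Omega$.

*Proof.* If a set $J$ of $k$ such indices exists, then $\sum_t\omega_t\|Z_J^{(t)}\|\ge\sum_t\omega_t\|v_J^{(t)}\|>4\sqrt k\,\Omega$. For fixed $J$, the left side has mean at most $2\sqrt k\,\Omega$ and is $\sqrt\Omega$-Lipschitz in the Gaussian entries. By (F1), the event has probability at most $e^{-2k\Omega}$. There are at most $p^k\le e^{k\Omega}$ sets $J$. ∎

## S.4 Revival of a Missing Coefficient

A *search* for $j=l+1\le s_0$ begins in state $(l,b_l)$. It ends at the first later step that is not good, or after which the iteration is in state $(l+1,b_l)$. Define the *spread* of the scales as $\Lambda=\log(d_{(1)}/d_{(p)})$.

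In case (b), call a step *heavy* if $H\ge5$ for the index $j$. A heavy step ends the search with conditional probability at least $1/24$. To see this, note that $\mathrm Eq^2\le3(\mathrm{tr}M)^2$. By the Paley–Zygmund inequality and symmetry, the event $\{q\ge\mathrm{tr}M/2,\ g^Tz_0\ge0\}$ has probability at least $1/24$. On it $d_j^2q>9/4$. By Lemma S.4, either the step is not good or $\hat\theta_j\ge\theta_j^*/2$.

**Lemma S.6 (revival).** At any time during a search, the conditional probability that it ends within $N^3$ further steps is at least $N^{-C_1}$. In case (b) we assume that currently $\Lambda\le\exp(N^2)$. The constant $C_1$ does not depend on $A$.

*Proof.* Call the present time $0$. Let $d^{(t)}$ be the scales computed after step $t$. Put $\kappa_i^{(t)}=d_i^{(t)}/d_j^{(t)}$ and $L=\lceil\log N\rceil$.

*Case (a).* Take $K=4e^{11+32m}$ and $L_1=4mL$. Consider the event that steps $1,\ldots,L_1$ are favorable and that
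$$
U_i:=\sum_{t\le L_1}|v_i^{(t)}|\le32m\log N
$$
for all $i$ outside a set $B$ of size less than $k$. By Lemma S.5, this event has probability at least $\pi_K^{L_1}-e^{-kL_1}\ge\pi_K^{L_1}/2\ge N^{-C_1}$. We show that the search ends on it.

Suppose that it does not. All the steps are then good, and Lemma S.4 gives $\hat\theta_j^{(t)}>0$ for $t\ge1$. For $t\ge m$ we must have $\hat\theta_j^{(t)}<\theta_j^*/2$, since otherwise state $(l+1,b_l)$ is reached. Hence $v_j^{(t)}\ge K/4$ for $t\ge m$.

A ratio of sums with positive denominators is at most the largest termwise ratio. By Eqn (4), for $t\ge2m$,
$$
\kappa_i^{(t)}\le\max\Big\{\frac\tau{d_j^{(t)}},\ \max_{t-m<t'\le t}\frac{4|v_i^{(t')}|}K\,\kappa_i^{(t'-1)}\Big\}.
$$
Let $i\notin B$ and $t\ge2mL$, and iterate this inequality $L$ times. Along each branch the factors $4|v_i^{(t')}|/K$ belong to distinct times. Any product of them is at most $\exp(4U_i/K)\le N^{1/4}$. A product of $L$ of them is at most $(4/K)^Le^{U_i}\le N^{-11}$. Throughout the search $\tau\le d_i\le N^2\eta$, so all ratios are at most $N^{10}$. We obtain
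$$
\kappa_i^{(t)}\le\max\Big\{N^{-1},\ N^{1/4}\max_{t-mL<t'\le t}\tau/d_j^{(t')}\Big\}. \tag{S6}
$$

We use Eqn (S6) twice. Since $d_j\ge\tau$, it first gives $\kappa_i^{(t)}\le N^{1/4}$. Part 3 of Lemma S.4 then yields $\hat\theta_j^{(t)}\ge\eta N^{-5/2}$ for $t>2mL$. Hence $\tau/d_j^{(t)}\le N^{-3/2}$ for $t\ge2mL+m$. Now Eqn (S6) gives $\kappa_i^{(L_1-1)}\le1/N$ for all $i\notin B$. At step $L_1$ this contradicts part 3 of Lemma S.4.

*Case (b).* Put $\epsilon=1/\log N$, $T_1=\lceil N^2\log N\rceil$ and $T_2=T_1+L$. If a heavy step occurs by time $T_1$ with probability at least $1/2$, then the search ends by $T_1$ with probability at least $1/48$. Assume otherwise. By Lemma S.3,
$$
Y=\sum_{t\le T_1}(1-\epsilon)^{T_1-t}\,\mathbf 1\{\text{step }t\text{ is not heavy}\}\,\log^+(1/|v_j^{(t)}|)
$$
has mean at most $C\log N$. With probability at least $1/4$, therefore, no step up to $T_1$ is heavy and $Y\le4C\log N$.

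Require in addition that steps $T_1+1,\ldots,T_2+1$ are favorable. Require also that the conclusion of Lemma S.5 holds for $\omega_t=(1-\epsilon)^{T_2+1-t}$, $t\le T_2$, with $\Omega=\log N$ and exceptional set $B$. For fixed $K$ and large $A$, the joint probability is at least $\pi_K^{L+1}/4-N^{-k}\ge\pi_K^{L+1}/8$.

Suppose that the search does not end by time $T_2+1$ on this event. Eqn (4) gives
$$
\log\kappa_i^{(T_2)}=(1-\epsilon)^{T_2}\log\kappa_i^{(0)}+\sum_{t\le T_2}\omega_t\big(\log|v_i^{(t)}|-\log|v_j^{(t)}|\big).
$$
The first term is at most 1. For $T_1<t\le T_2$ we have $v_j^{(t)}\ge K/4$, and the weights of these steps sum to at least $\frac12\log N$. For $i\notin B$ it follows that
$$
\log\kappa_i^{(T_2)}\le1+\big\{4+4C-\tfrac12\log(K/4)\big\}\log N .
$$
For a large absolute constant $K$, this is at most $-\log N$. Step $T_2+1$ then contradicts part 3 of Lemma S.4. ∎

In case (b) the spread must be controlled. A very rough bound suffices.

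**Lemma S.7 (rough bounds on the multipliers).** At each step, except with conditional probability $CN^3e^{-N/3}$,
$$
e^{-3N}\min\{1,\ d_{(k+1)}^2/d_i^2\}\le|v_i|\le e^N\qquad\text{for all }i. \tag{S7}
$$

*Proof.* The upper bound follows from $|v_i|\le\|g_i\|$. For the lower bound, define $W$ and $H$ for the index $i$, and let $J$ index the $k$ largest other scales. Then $X_J^+W=D_J(Z_J+Z')$, where $Z'$ is independent of $Z_J$ and $\|X_J^+\|\le2$.

The distance of any row of $Z_J+Z'$ from the span of the others is at most $t$ with probability at most $t$. Thus $\Pr\{\sigma_{\min}(Z_J+Z')\le t\}\le k^{3/2}t$. Taking $t=3\sqrt k\,e^{-N}$ gives $H\le\frac12e^{2N}d_i^2/d_{(k+1)}^2$, except with probability $3k^2e^{-N}$. Apply Lemma S.3 with $t=e^{-N}$, and take a union bound over $i$. ∎

## S.5 Proof of Theorem 1

As long as all steps are good, the iteration follows this schedule.

- The first $m+1$ steps lead to state $(0,b_0)$.
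- For $l=0,\ldots,s_0-1$, a search leads from $(l,b_l)$ to $(l+1,b_l)$. Since $b_l/b_{l+1}\le N$, at most $m\lceil\log_2N\rceil$ further steps lead to $(l+1,b_{l+1})$.
- The iteration then remains in state $(s_0,b_*)$.

In the last state, Lemma S.2 gives both conclusions of the theorem. The probability of a step that is not good by time $T+r$ is at most $(T+r)e^{-ck/s}$. It remains to show that the schedule is completed by time $T$. We take $A'=C_1+6$.

*Control of the spread in case (b).* Except with probability $CN^3Te^{-N/3}+s(23/24)^{N-1}$, Eqn (S7) holds at all steps up to $T$ and no search contains more than $N$ heavy steps. Work on this event. By Eqns (4) and (S7), the new scales $d'$ satisfy
$$
\log\frac{d'_{(1)}}{d_i'}\le4N+\log\frac{d_{(1)}}{\min\{d_i,\ d_{(k+1)}^2/d_i\}} . \tag{S8}
$$
Any step thus takes $\Lambda$ to at most $2\Lambda+4N$.

Consider a good step that is not heavy, during a search for $j$. Eqn (S4) with $\zeta=1/(12N)$ would imply $H>5$, so its hypothesis fails and $d_{(k+1)}\ge d_j/(12N)$. By Eqn (S8), the quantity
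$$
\Psi=\max\{\Lambda,\ 2\log(d_{(1)}/d_j)\}
$$
increases by at most $10N$ at this step. Since $\Lambda\le\Psi\le2\Lambda$, an entire run of such steps before time $T$ takes $\Lambda$ to at most $2\Lambda+10NT$.

Before the last search ends, these runs and the remaining single steps number at most $4Ns$ in total. Initially $\Lambda\le e^N$. Because $s\le N/300$, at every search time up to $T$ we have
$$
\Lambda\le2^{4Ns}(e^N+10NT)\le\exp(N^2).
$$

*Length of the searches.* Divide each search into blocks of $\lceil N^3\rceil$ steps. By Lemma S.6, a search survives $\lceil N^{C_1+1}\rceil$ blocks, each starting under the hypothesis of that lemma, with probability at most $e^{-N}$. If no search does so, then the schedule takes at most
$$
m+1+s\big(4N^{C_1+4}+m\lceil\log_2N\rceil\big)\le T
$$
steps. The total failure probability is at most
$$
(T+r)e^{-ck/s}+CN^3Te^{-N/3}+s(23/24)^{N-1}+se^{-N}.
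$$
Neither $A'$ nor $c$ depends on $A$. Since $k/s\ge A\log N$ and $N\ge A$, this is at most $N^{-1}+re^{-ck/s}$ for large $A$. ∎

## S.6 Proof of Corollary 1

A Gaussian tail bound gives $\Pr(\|\xi\|_\infty>\eta)\le2p^{-3}$. Apply Theorem 1 with $r=m+r_0$. Its bounds are preserved by averaging, which proves part 1.

Under the minimum signal condition, the banked values are at most $3b_*/8$ in absolute value outside $S$, and at least $5b_*/8$ with the correct sign on $S$. Hence $\tilde\theta$ has support $S$.

Let $S'\ne S$ have the same size, put $U=S\cup S'$, and let $\theta^U$ be the least-squares fit on $U$. On $U$ we have $\theta^U-\theta^*=(X_U^TX_U)^{-1}\xi_U$. Therefore
$$
\|\theta^U-\theta^*\|_\infty\le\eta+\frac\delta{1-\delta}\sqrt{2s}\,\eta\le2\eta .
$$
Put $h=|S\setminus S'|=|S'\setminus S|$. Since $b_*\ge8\eta$, the RIP gives
$$
\mathrm{RSS}(S')-\mathrm{RSS}(U)\ge36(1-\delta)h\eta^2>4(1+\delta)h\eta^2\ge\mathrm{RSS}(S)-\mathrm{RSS}(U).
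$$
This proves part 2.

Under the conditions of part 3, the right side of Eqn (6) is $o(\sigma)$. Also $\xi_j\sim\mathcal N(0,\sigma^2\|x_j\|^2)$ and $\|x_j\|\to1$. The claim follows by Slutsky's theorem. ∎

## S.7 Proof of Theorem 2

Put $\epsilon=1-\gamma/2$. For a vector without zero entries, define
$$
\Phi(\theta)=\frac1p\sum_i\log\frac{\|\theta\|_\infty}{|\theta_i|}.
$$
The scales computed from $\theta$ have $\Phi(d)=(1-\epsilon)\Phi(\theta)$. By Eqn (4),
$$
\Phi(\hat\theta)\le\Phi(d)+\log\max_i\|g_i\|+\frac1p\sum_i\log^+(1/|v_i|).
$$
By (F1), the middle term has mean at most $C\log(k\log p)$.

Define $W$ and $H$ for the index $i$, and let $J$ index the $2k$ largest other scales. Since $X^TX=I$, we have $W^TW\succeq d_{(2k+1)}^2Z_J^TZ_J$. The mean of the inverse Wishart distribution gives $\mathrm E\,\mathrm{tr}(Z_J^TZ_J)^{-1}=k/(k-1)\le2$. Thus $\mathrm EH\le2d_i^2/d_{(2k+1)}^2$. By Lemma S.3 and Jensen's inequality,
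$$
\mathrm E\log^+(1/|v_i|)\le C+2\log^+(d_i/d_{(2k+1)}).
$$
The last logarithm is non-zero for at most $2k$ indices, and it is at most $p\Phi(d)/(p-2k)$. The assumption $k\le\epsilon p/10$ gives $4k/(p-2k)\le\epsilon/2$. Therefore
$$
\mathrm E\Phi(\hat\theta^{(t)})\le(1+\epsilon/2)(1-\epsilon)\,\mathrm E\Phi(\bar\theta^{(t-1)})+C\log(k\log p).
$$
Since $m=1$ and $\Phi(\bar\theta^{(0)})=0$, we obtain $\mathrm E\Phi(\hat\theta^{(t)})\le2C\epsilon^{-1}\log(k\log p)$ for all $t$.

With probability at least $0.9$, $\Phi(\hat\theta^{(t)})$ is at most ten times this bound. At least half of the coordinates are at least $e^{-2\Phi}\|\hat\theta^{(t)}\|_\infty$ in absolute value. After renaming $C$,
$$
\|\hat\theta^{(t)}\|^2\ge\frac p2\,(k\log p)^{-C/(2-\gamma)}\,\|\hat\theta^{(t)}\|_\infty^2 .
$$
The squared cosine between $\hat\theta^{(t)}$ and a non-zero $s$-sparse $\theta^*$ is at most $s\|\hat\theta^{(t)}\|_\infty^2/\|\hat\theta^{(t)}\|^2$. Finally, $\|\hat\theta^{(t)}-\theta^*\|$ is at least the distance from $\theta^*$ to the line spanned by $\hat\theta^{(t)}$. This proves the theorem. ∎
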